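# Causal Reductions by Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal reduction theorem of Ilse, Forré, Welling and Mooij says that all latent variables of a treatment–outcome model can be traded for one confounder with values in the treatment space, at no cost to the observational or interventional distributions. Their proof transforms the latent part of the network through a chain of equivalent models. We give a simpler proof that writes the reduced model down directly. Subtract the observational mass at treatment $x$ from the outcome distribution under $\mathrm{do}(x)$. The remainder is nonnegative, and it is assigned to the confounder values other than $x$. No latent variable is merged, conditioned on or refactorized. The proof covers all standard treatment and outcome spaces, and the latent variables may sit anywhere in the graph and take values in any measurable spaces. It also shows exactly which observational and interventional distributions can occur together.

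**Keywords:** causal reduction, latent confounding, interventional equivalence, causal Bayesian networks

## 1 Notation

A *causal Bayesian network* is a finite directed acyclic graph in which each node carries a measurable space and a Markov kernel given its parents. Its joint distribution is the iterated integral of these kernels in any topological order. The intervention $\mathrm{do}(x)$ replaces the kernel of $X$ by the Dirac measure $\delta_x$.

The treatment $X$ and the outcome $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. The letters $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$ denote measurable sets. We use two textbook facts (see, e.g., Kallenberg, 2002), both immediate for countable spaces.

**(F1) Measurability.** The diagonal of $\mathcal X\times\mathcal X$ is measurable. If $\kappa$ is a Markov kernel and $f\ge0$ is jointly measurable, then $s\mapsto\int f(s,t)\,\kappa(dt\mid s)$ is measurable.

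**(F2) Conditional distributions.** For a distribution $P$ of $(X,Y)$ with $X$-marginal $\mu$, there is a Markov kernel $p$ with $P(X\in A,Y\in B)=\int_A p(B\mid x)\,\mu(dx)$ for all $A,B$.

## 2 Introduction

In this note we reprove the main theorem of Ilse et al. (2021, Theorem A.1). It states that a causal Bayesian network with observed variables $X$ and $Y$, in which $Y$ is not an ancestor of $X$, is interventionally equivalent to one whose only latent variable is a confounder $W\in\mathcal X$.

For discrete variables the idea takes a few lines. The probability $p(x,y)$ is a sum of products of conditional probabilities. Deleting one factor from each product gives $p(y\mid\mathrm{do}(x))$, so $p(x,y)\le p(y\mid\mathrm{do}(x))$. Now let $W$ have the distribution of $X$, set $X=W$, and draw $Y$

- from $p(y\mid x)$ when $W=x$,
- proportionally to $p(y\mid\mathrm{do}(x))-p(x,y)$ when $W\ne x$.

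Without intervention only the first rule is used, and it reproduces $p(x,y)$. Under $\mathrm{do}(x)$ the first rule contributes $p(x,y)$ and the second contributes the rest of $p(y\mid\mathrm{do}(x))$.

In Section 4 we carry this out for general spaces and compare it with the original argument. In Section 5 we read off all constraints between the observational and interventional distributions.

## 3 Related work

Earlier work bears on this note in three ways: (i) the theorem, (ii) the inequality we start from, and (iii) the form of the outcome kernel.

The theorem is due to Ilse et al. (2021), and theirs is the only earlier proof for general spaces that we know of. We keep their choice $X=W$. Such a variable $W$ is known as the natural value of treatment (Richardson and Robins, 2013) or the intention to treat (Dawid, 2021).

The inequality $p(x,y)\le p(y\mid\mathrm{do}(x))$ is classical (Manski, 1990; Tian and Pearl, 2000). So is the splitting of an interventional distribution into an observed part and an unrestricted remainder (Manski, 2003, Chapter 7). Tian et al. (2006) characterize the interventional distributions of discrete latent variable models by inequalities. Ilse et al. obtain the discrete inequality as a consequence of their theorem, whereas we argue in the opposite direction.

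Closest to our construction is the identification formula for the effect of a binary treatment on the treated (see Shpitser and Pearl, 2009). For binary $X$, our kernel is exactly the one in Dawid and Senn (2023, Theorem 1). For continuous treatments, Kim et al. (2018) and Zhang (2026) bound causal effects using the fact that observational data determine the mean response only where natural and imposed treatment agree.

None of these ingredients is ours. What we add is the observation that the binary formula, although it no longer identifies effects on the treated once there are three treatment values, still defines a valid reduction on every standard space and so proves the whole theorem.

## 4 Causal reductions by subtraction

### 4.1 Reduction without observed confounders

Let $\mathcal M$ be a causal Bayesian network with observed variables $X,Y$ and latent variables $Z_1,\dots,Z_K$, in which $Y$ is not an ancestor of $X$. Write $P$ for the distribution of $(X,Y)$, write $\mu$ for that of $X$, and take $p$ from (F2). Put
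$$Q(B\mid x):=P_{\mathcal M}(Y\in B\mid\mathrm{do}(x)),$$
which is a Markov kernel by (F1). We seek a network $\mathcal M^*$ with a single latent variable $W\in\mathcal X$ that has the same $P$, the same $Q$, and the same distribution of $X$ under each $\mathrm{do}(y)$.

**First, we compare the two regimes.** The number $Q(B\mid x)$ is the iterated integral of $\mathbf 1_B(y)$ with the kernel $\kappa(\cdot\mid\mathrm{pa})$ of $X$ replaced by $\delta_x$. The number $P(X=x,Y\in B)$ is the same integral with that kernel replaced by its restriction to $\{x\}$, which is $\kappa(\{x\}\mid\mathrm{pa})\,\delta_x\le\delta_x$. Hence
$$P(X=x,\,Y\in B)\le Q(B\mid x)\qquad\text{for all }x,B.\tag{1}$$

**Second, we subtract.** By (1), $B\mapsto Q(B\mid x)-P(X=x,Y\in B)$ is a nonnegative measure, and its total mass is $P(X\ne x)$. Divide by this mass to get a probability measure $r(\cdot\mid x)$. If the mass is zero, put $r(\cdot\mid x):=Q(\cdot\mid x)$. In both cases
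$$Q(B\mid x)=P(X=x,\,Y\in B)+P(X\ne x)\,r(B\mid x).\tag{2}$$

**Last, we write down $\mathcal M^*$.** Its edges are $W\to X$, $W\to Y$ and $X\to Y$. Let $W\sim\mu$, let $X=W$, and give $Y$ the kernel
$$k(B\mid x,w):=\begin{cases}p(B\mid x)&\text{if }w=x,\\ r(B\mid x)&\text{if }w\ne x.\end{cases}\tag{3}$$
By (F1), $P(X=x,Y\in B)$ and $P(X\ne x)$ are measurable in $x$. Hence so is $r$, and $k$ is jointly measurable because the diagonal is.

Without intervention $X=W$, so
$$P_{\mathcal M^*}(X\in A,\,Y\in B)=\int_A p(B\mid w)\,\mu(dw)=P(X\in A,\,Y\in B).$$
Under $\mathrm{do}(x)$, we split the integral over $w$ into $w=x$ and $w\ne x$:
$$P_{\mathcal M^*}(Y\in B\mid\mathrm{do}(x))=P(X=x)\,p(B\mid x)+P(X\ne x)\,r(B\mid x)=Q(B\mid x),$$
using (F2) with $A=\{x\}$ and then (2). Under $\mathrm{do}(y)$, the distribution of $X$ is $\mu$ in both networks, since each has a topological order in which $X$ precedes $Y$. ∎

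This completes the proof. The result is recorded as Theorem A.1 in Appendix A.

### 4.2 Comparison with the original argument

Ilse et al. merge the latent variables into one parent $Z$ of $X$ and $Y$, insert a copy $W$ of $X$, reverse the edge $Z\to W$, and marginalize $Z$. This leads to the kernel $\int p(y\mid x,z)\,p(dz\mid w)$. Their proof is not long, but it has three ingredients that the proof above does without.

1. **A normal form for the network.** Treating all latent variables as one parent of $X$ and $Y$ presupposes that they are not downstream of the treatment. For a latent mediator, $X\to Z\to Y$ with $Y=Z=X$, it would erase the causal effect, so such variables must first be removed in a further step. Inequality (1) holds for every graph by the same argument.

2. **Bayesian inversion on the latent space.** Reversing the edge requires a conditional distribution of $Z$ given $W$. Outside standard spaces this may fail to exist (Dieudonné, 1948), yet Section 4.1 still applies. We use only the conditional distribution of $Y$ given $X$. No reduction with $X=W$ can avoid that, since its kernel $k(\cdot\mid x,x)$ is such a conditional distribution.

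3. **Equivalence of the intermediate networks.** Each transformation must be shown to preserve interventions. Ilse et al. do this by invoking the commutation of marginalization with intervention (Bongers et al., 2021), and again by exchanging integrals over $Z$ and $W$. Here there are no intermediate networks, and the check is a sum of two terms.

In their place we use that a probability is at most one, that a finite measure can be normalized, and that the diagonal is measurable.

The two proofs generally produce different models. The original construction keeps a linear-Gaussian model linear-Gaussian, while (3) usually does not. That property is useful in their applications but is not part of the theorem.

## 5 Constraints in the discrete and continuous cases

The construction of $\mathcal M^*$ used nothing about $P$ and $Q$ except (1). The proof therefore also gives the following.

**Corollary 5.1.** *Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ and $Q$ a Markov kernel from $\mathcal X$ to $\mathcal Y$. They are the observational distribution and the causal effect of some causal Bayesian network in which $Y$ is not an ancestor of $X$ if and only if (1) holds.*

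For discrete variables, (1) reads $p(x,y)\le p(y\mid\mathrm{do}(x))$, so these bounds are the only constraints. The familiar upper bound $p(y\mid\mathrm{do}(x))\le p(x,y)+1-p(x)$ is (1) for $B=\mathcal Y\setminus\{y\}$.

If $X$ has no atoms, then (1) is vacuous and $r=Q$, so every causal effect is compatible with $P$. Ilse et al. ask whether the gains in their continuous experiments stem from constraints between the two regimes. By Corollary 5.1, any such constraint must come from the smoothness or parametric form of the fitted model, because the causal structure alone imposes none.

## 6 Conclusion

We obtained the causal reduction theorem from one inequality and one subtraction. The reduced model is an explicit function of the distributions it has to reproduce, and the inequality is also the exact condition for it to exist. A natural next question is how far the subtraction can be iterated for sequences of treatments.

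## References

S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49, 2021.

A. P. Dawid. Decision-theoretic foundations for statistical causality. *Journal of Causal Inference*, 9, 2021.

A. P. Dawid and S. Senn. Personalised decision-making without counterfactuals. arXiv:2301.11976, 2023.

J. Dieudonné. Sur le théorème de Lebesgue–Nikodym (III). *Annales de l'Université de Grenoble*, 23, 1948.

M. Ilse, P. Forré, M. Welling and J. M. Mooij. Combining interventional and observational data using causal reductions. arXiv:2103.04786, 2021.

O. Kallenberg. *Foundations of Modern Probability*, second edition. Springer, 2002.

O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

W. Kim, K. Kwon, S. Kwon and S. Lee. The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics*, 9, 2018.

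C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

C. F. Manski. *Partial Identification of Probability Distributions*. Springer, 2003.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.

I. Shpitser and J. Pearl. Effects of treatment on the treated: identification and generalization. *UAI*, 2009.

J. Tian, C. Kang and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. *AAAI*, 2006.

J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

J. Zhang. Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278, 2026.

## Appendix A. Causal reduction theorem

**Theorem A.1 (Causal reduction; Ilse et al., 2021).** *Consider a causal Bayesian network $\mathcal M$ whose observed variables $X,Y$ lie in standard Borel spaces $\mathcal X,\mathcal Y$ and whose latent variables $Z_1,\dots,Z_K$ lie in arbitrary measurable spaces. Suppose that $Y$ is not an ancestor of $X$. Then some network $\mathcal M^*$ on $X$, $Y$ and one latent confounder $W\in\mathcal X$, with mechanism $X=W$, satisfies*
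$$
\begin{aligned}
P_{\mathcal M^*}(X,Y)&=P_{\mathcal M}(X,Y),\\
P_{\mathcal M^*}(Y\mid\mathrm{do}(x))&=P_{\mathcal M}(Y\mid\mathrm{do}(x))&&\text{for every }x\in\mathcal X,\\
P_{\mathcal M^*}(X\mid\mathrm{do}(y))&=P_{\mathcal M}(X\mid\mathrm{do}(y))&&\text{for every }y\in\mathcal Y.
\end{aligned}
$$

Section 4.1 is the complete proof. The next two appendices treat the two variants given by Ilse et al. and are not needed for it.

## Appendix B. Reduction with observed confounders

**Proposition B.1.** *Let $\mathcal M$ also contain a tuple $C$ of observed variables in a standard Borel space, none of them a descendant of $X$ or $Y$. Then there is a network with kernels*
$$\nu(dc),\qquad\mu(dw\mid c),\qquad\delta_w(dx),\qquad k(dy\mid x,w,c)$$
*that gives $(C,X,Y)$ the same distribution as $\mathcal M$ does, without intervention and under every $\mathrm{do}(x)$ and $\mathrm{do}(y)$.*

Here the normalization in the second step is replaced by the version of (F2) with a parameter (Kallenberg, 2017, Theorem 1.25). It states that if $D_x$ are finite measures on a product of two standard Borel spaces, depending measurably on $x$, with first marginals $\bar D_x$, then there is a Markov kernel $r$ with $D_x(dc,dy)=\bar D_x(dc)\,r(dy\mid x,c)$ for every $x$.

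*Proof.* Factor the observational distribution as $\nu(dc)\,\mu(dx\mid c)\,p(dy\mid x,c)$. Let $Q_x$ be the distribution of $(C,Y)$ under $\mathrm{do}(x)$. The argument for (1), with integrand $\mathbf 1_E(c,y)$, shows that
$$D_x(E):=Q_x(E)-P(X=x,\,(C,Y)\in E)$$
is a nonnegative measure. It is measurable in $x$ by (F1). The $C$-marginal of $Q_x$ is $\nu$, so $\bar D_x(dc)=(1-\mu(\{x\}\mid c))\,\nu(dc)$.

Take $r$ as above, and let $k(\cdot\mid x,w,c)$ be $p(\cdot\mid x,c)$ if $w=x$ and $r(\cdot\mid x,c)$ otherwise. Without intervention only the first case occurs, so the observational distribution is preserved. Under $\mathrm{do}(x)$, the two cases contribute $P(X=x,(C,Y)\in E)$ and $D_x(E)$ to the probability of $(C,Y)\in E$, and these add up to $Q_x(E)$. Under $\mathrm{do}(y)$, the pair $(C,X)$ keeps its observational distribution in both networks. ∎

## Appendix C. Reduction starting from potential outcomes

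Ilse et al. prove the next statement for finite $\mathcal X$, where the measurability assumption is automatic.

**Corollary C.1.** *Let $\xi$ be an $\mathcal X$-valued treatment, and let $\eta(x)$, $x\in\mathcal X$, be $\mathcal Y$-valued potential outcomes that are jointly measurable in $x$ and the sample point. Then there is a network with one latent confounder $W\in\mathcal X$ in which $(X,Y)$ is distributed as $(\xi,\eta(\xi))$, and $Y$ under $\mathrm{do}(x)$ is distributed as $\eta(x)$ for every $x$.*

*Proof.* Let $P$ be the distribution of $(\xi,\eta(\xi))$ and $Q(\cdot\mid x)$ that of $\eta(x)$, which is a Markov kernel by (F1). The inclusion $\{\xi=x,\ \eta(\xi)\in B\}\subseteq\{\eta(x)\in B\}$ gives (1). The last two steps of Section 4.1 then construct the network. ∎
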